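# Kernel Mean Shrinkage without Prior Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinkage is known to improve on the empirical kernel mean when something is assumed about the distribution, and it was suggested in [1] that no improvement may be possible otherwise. We show that this is true only by an exponentially small margin. For Gaussian, Laplace, Matérn and all other mixtures of nonnegative normalized kernels, we construct an explicit estimator that filters the row sums of Gram matrices in place of their eigenvalues. Whatever the distribution, its risk exceeds that of the empirical estimator by less than any power of $1/n$. Let $W$ be the effective number of distinct points in the sample. Unless $W$ is within logarithmic factors of $1$ or $n$, the risk is reduced by at least $(\pi^2-o(1))W/(n\log(n/W))^2$, and no estimator can guarantee a larger constant. For the usual radial kernels on $\mathbb R^d$, the reduction at every distribution matches, up to logarithmic terms, that of an oracle who knows the distribution within a factor of two. For the Laplace kernel with $d\ge2$, a single estimator gains order $n^{-1-1/d}$ or more at every nonsingular distribution and, for large $n$, loses at most $\exp(-n^{1/3})$ at any distribution.

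## 1 Introduction

The kernel mean represents a distribution $\mathbb P$ as an element of a reproducing kernel Hilbert space (RKHS). It underlies kernel two-sample tests, independence tests and learning on distributions [2]. It is almost always estimated by the empirical average, whose mean squared error has the minimax order $1/n$ [3, 4].

Shrinkage was proposed in [5] as a way to do better, and [1] developed it into a family of spectral filtering estimators. The available guarantees are limited. A fixed shrinkage factor dominates the empirical estimator if a bound on the norm of the kernel mean is known [1, 6], but it reduces the risk by only $O(n^{-2})$, the value of a bounded number of observations. For data-driven factors, the nonparametric oracle inequalities have remainders $O(n^{-3/2})$ [6] and $O(n^{-2})$ [7], so they do not establish an improvement. Dominance of the spectral estimators was left open in [1], whose authors also suggested that the empirical estimator may be the best choice when nothing is known about $\mathbb P$.

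This paper determines how much can be gained with no such knowledge. Exact dominance over all distributions is impossible. Once a vanishingly small loss is tolerated, however, nearly the whole benefit of prior knowledge becomes available. We give one estimator with a finite-sample guarantee for every $\mathbb P$, including discrete, fractal and heavy-tailed distributions, with constants free of the dimension. We show that its leading constant is exactly optimal, and that it competes at each $\mathbb P$ with estimators designed for that $\mathbb P$. The saving can amount to polynomially many observations.

Gains of unboundedly many observations are classical for distribution functions under smoothness assumptions [9, 10], and smoothing has been proposed for kernel means in [8]. Our results require no density and no reference measure. The construction extends to kernels the logarithmic shrinkage of Poisson counts due to Peng [11] and Hwang [12]. The tangent filter and the cosine prior are adapted from the second-order minimax theory of a bounded normal mean [13, 14].

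Section 2 sets up the problem, and Section 3 introduces the estimator and the inequality behind it. Section 4 contains the main results, which Section 5 applies to Matérn kernels. All proofs are in the appendix.

## 2 Kernel mean shrinkage over all distributions

**Preliminaries:** Let $\mathcal X$ be a separable metric space. A *similarity kernel* is a continuous positive definite kernel with values in $[0,1]$ that equals $1$ on the diagonal. Throughout,
$$k(x,y)=\int k_s(x,y)\,d\rho(s),\tag{1}$$
where $(k_s)$ is a measurable family of similarity kernels and $\rho$ is a probability measure. Every similarity kernel has this form, with $\rho$ a point mass. We call $k$ *radial* if $\mathcal X=\mathbb R^d$ and $k_s(x,y)=\exp(-|x-y|^2/2s^2)$ for $0<s<\infty$. By Schoenberg's theorem [15], this covers every continuous normalized function of $|x-y|$ that vanishes at infinity and is positive definite in all dimensions.

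Let $\mathcal H$ be the RKHS of $k$, and let $x_1,\dots,x_n$ be i.i.d. from $\mathbb P$. The kernel mean and the empirical kernel mean estimator (KME) are
$$\mu_{\mathbb P}=\int k(x,\cdot)\,d\mathbb P(x),\qquad \hat\mu=\frac1n\sum_{i=1}^n k(x_i,\cdot).$$
Any estimator can be written as $\tilde\mu=\hat\mu-g/n$ with a data-dependent $g\in\mathcal H$. Its *gain* is
$$G(\tilde\mu,\mathbb P):=n^2\Big(\mathbb E\|\hat\mu-\mu_{\mathbb P}\|^2-\mathbb E\|\tilde\mu-\mu_{\mathbb P}\|^2\Big)=\mathbb E\Big[2\sum_{i=1}^n g(x_i)-2n\int g\,d\mathbb P-\|g\|^2\Big].\tag{2}$$
The risk of KME is $(1-\|\mu_{\mathbb P}\|^2)/n$, so KME needs at least $G$ additional observations to match a gain $G>0$. Thus $G$ measures deficiency in the sense of [16]. For comparison, the gain of $(1-\alpha)\hat\mu$ is at most $1/\|\mu_{\mathbb P}\|^2$ for every constant $\alpha$.

**Admissibility of the empirical estimator:** Taken literally, the suggestion in [1] is correct. This follows from the classical stepwise Bayes argument [17, 18].

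**Proposition 1.** *If $G(\tilde\mu,\mathbb P)\ge0$ for every finitely supported $\mathbb P$, then $\tilde\mu=\hat\mu$ on every sample.*

Every other estimator therefore loses somewhere. In the spirit of [19], we ask how much can be gained if the worst loss is kept negligible.

**Diversity:** Let $\mu_s(x)=\int k_s(x,y)\,d\mathbb P(y)$, and define
$$D_s(\mathbb P):=\int\frac{n+1}{1+n\mu_s(x)}\,d\mathbb P(x),\qquad W(\mathbb P):=\int D_s(\mathbb P)\,d\rho(s).\tag{3}$$
Both lie in $[1,n+1]$. For the kernel $\mathbf 1\{x=y\}$ on a countable set, $D_s$ is comparable to the expected number of distinct values in the sample. In general it counts the sample points that $k_s$ can tell apart. It is a finite-sample form of Willerton's spread [20], the diversity of order zero in [21].

Jensen's inequality gives
$$W(\mathbb P)\ge\int\frac{n+1}{1+n\mu_{\mathbb P}(x)}\,d\mathbb P(x)\ge\frac{n+1}{1+n\|\mu_{\mathbb P}\|^2}.\tag{4}$$
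So an upper bound on $\|\mu_{\mathbb P}\|$, as assumed in [1], implies a lower bound on $W$. For fixed $\mathbb P$ the last expression stays bounded, whereas $W$ may grow like a power of $n$.

## 3 Degree kernel mean shrinkage estimator

First consider a single similarity kernel with Gram matrix $\mathbf K$. The spectral estimators of [1] give the sample points the weights $n^{-1}(\mathbf 1-r(\mathbf K)\mathbf 1)$, where $r$ is the residual of a filter and $\mathbf 1$ is the vector of ones. We replace $r(\mathbf K)\mathbf 1$ by $r(\mathbf K\mathbf 1)$, applying $r$ to the *degrees* $\gamma_i:=\sum_jK_{ij}$. The two constructions agree for the kernel $\mathbf 1\{x=y\}$. The advantage of degrees is that their response to deleting an observation is explicit and monotone.

**Definition 1.** A *degree filter* is a concave nondecreasing function $h:[0,\infty)\to[0,\infty)$ with $h(0)=0$. We write $h'$ for its right derivative and set
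$$g_h:=\sum_{i=1}^n\frac{h(\gamma_i)}{\gamma_i}\,k(x_i,\cdot).$$

To evaluate the gain, add a further observation $x_0$. Let $g^{(m)}$ be the correction computed from $x_0,\dots,x_n$ with $x_m$ deleted, and put
$$J_m(g):=2\sum_{i\ne m}g(x_i)-2n\,g(x_m)-\|g\|^2.$$
By (2) and exchangeability,
$$G(\hat\mu-g/n,\mathbb P)=\mathbb E\,\frac1{n+1}\sum_{m=0}^nJ_m(g^{(m)}).\tag{5}$$
The following deterministic inequality takes the place of Stein's identity.

**Proposition 2.** *Let $x_0,\dots,x_n$ be arbitrary points and let $\Gamma_j=\sum_{i=0}^nk(x_i,x_j)$. Every degree filter satisfies*
$$\frac1{n+1}\sum_{m=0}^nJ_m\big(g_h^{(m)}\big)\ge\sum_{j=0}^n\left[2\Big(1-\frac{\Gamma_j}{n+1}\Big)h'(\Gamma_j)-\frac{h(\Gamma_j)^2}{\Gamma_j}\right].$$

For a mixture (1), we compute a correction $g_s$ from each kernel $k_s$ and set
$$\tilde\mu:=\hat\mu-\frac1n\int g_s\,d\rho(s).\tag{6}$$
We call this the *degree kernel mean shrinkage estimator* (Degree-KMSE). Each scale requires $O(n^2)$ kernel evaluations and no matrix inversion. We use two filters.

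**Logarithmic filter.** Take $h(\gamma)=\lambda(1+\log\gamma)$ for $\gamma\ge1$, linear on $[0,1]$, with $\lambda=(1+\log(n+1))^{-2}$. This is the analogue of Peng's rule, and it has no tuning parameter.

**Corollary 3.** *With the logarithmic filter, for every $n$ and every $\mathbb P$,*
$$G(\tilde\mu,\mathbb P)\ge\frac{W(\mathbb P)-2}{(1+\log(n+1))^2}.$$

This estimator is strictly better than KME whenever $W(\mathbb P)>2$, and its gain is never below $-\lambda$.

**Tangent filter.** Write $h(\gamma)=f(\log\gamma)$. The main term in Proposition 2 becomes $\sum_j(2f'-f^2)(\log\Gamma_j)/\Gamma_j$. Making $2f'-f^2$ constant leads to a tangent function, whose pole must lie beyond the range of log-degrees that carry most of this sum. We estimate that range from the data.

Fix an accuracy $0<\eta\le1/10$ and a threshold $T\ge10^3\eta^{-5}$. Let $\omega=(1-\eta)\pi$, and define
$$F(z)=\omega\tan\frac{\omega\min(z,1)}2,\qquad h_\Lambda(\gamma)=\frac1\Lambda F\Big(\frac{2+\log\gamma}\Lambda\Big)\quad(\gamma\ge1),$$
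with $h_\Lambda$ linear on $[0,1]$. For $D\in[1,n+1]$ let
$$\Lambda(D)=2+\frac3\eta+\log\frac{n+1}D,\qquad \kappa=\frac{\eta^2}{\Lambda(1)},\qquad \chi(D)=\min\big\{1,e^{\kappa(\sqrt D-\sqrt T)}\big\}.$$
At each scale we compute the empirical spread $\hat D=\sum_i1/\gamma_i$ and use
$$g_s=\chi(\hat D)\,g_{h_{\Lambda(\hat D)}}.\tag{7}$$
The factor $\chi$ switches shrinkage off gradually on samples of low diversity. We denote the resulting estimator (6) by $\tilde\mu_{\eta,T}$. Neither parameter refers to $\mathbb P$.

## 4 Theoretical properties of Degree-KMSE

Our main result holds for all distributions and all sample sizes.

**Theorem 4.** *For every kernel (1), every $n$ and every $\mathbb P$,*
$$G(\tilde\mu_{\eta,T},\mathbb P)\ge(1-5\eta)\,\pi^2\left[\int\frac{(D_s(\mathbb P)-T)_+}{\Lambda(D_s(\mathbb P))^2}\,d\rho(s)-\frac{360}{\eta^5\Lambda(1)^2}\,e^{-\kappa\sqrt T/2}\right].$$
*With $W=W(\mathbb P)$, the integral is at least $(W-T)_+/\Lambda(W)^2$. If $W\ge2T$, then $G(\tilde\mu_{\eta,T},\mathbb P)\ge W/\Lambda(W)^2$.*

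*Remark.* (i) For fixed $\eta$, the loss that Proposition 1 makes unavoidable is at most $C\exp(-c\sqrt T/\log(en))$, uniformly over all kernels and distributions. For $T=n^{3/4}$ and large $n$, it is below $\exp(-n^{1/3})$.

(ii) For large $n$, take $\eta=(\log\log n)^{-1/2}$ and $T=\log^5n$. The worst loss is then smaller than every power of $1/n$. Uniformly over all $\mathbb P$ with $\log^6n\le W\le n/\log n$,
$$G\ge(\pi^2-o(1))\,\frac{W}{\log^2(n/W)}.$$

(iii) We have not optimized the numerical constants, and they are large. At moderate sample sizes, Corollary 3 is the more informative bound.

The next theorem shows that the logarithm and the constant $\pi^2$ both belong to the problem. They cannot be improved even by an estimator that is told a lower bound on $W$ and may behave arbitrarily badly when the bound fails.

**Theorem 5.** *Suppose that for all $N$ and $\delta>0$ there are $N$ points with $k(z_i,z_j)\le\delta$ for $i\ne j$. This holds for every radial kernel. As $w\to\infty$ and $n/w\to\infty$,*
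$$\sup_{\tilde\mu}\ \inf_{\mathbb P:\,W(\mathbb P)\ge w}G(\tilde\mu,\mathbb P)=(\pi^2+o(1))\,\frac{w}{\log^2(n/w)},$$
*where the supremum is over all estimators. The convergence is uniform in $\mathcal X$ and $k$.*

A worst-case result leaves open whether much more could be gained at particular distributions. We therefore compare with an oracle who knows the distribution within a factor of two:
$$G^*(\mathbb P):=\sup_{\tilde\mu}\ \inf_{\mathbb Q:\ \mathbb P/2\le\mathbb Q\le2\mathbb P}G(\tilde\mu,\mathbb Q).$$
Here the estimator may depend on $\mathbb P$ in any way. It may, for example, shrink toward $\mu_{\mathbb P}$ with any filter in the population kernel PCA basis of $\mathbb P$. Write $L(w)=1+\log((n+1)/w)$.

**Theorem 6.** *The following hold for every $n$ and every $\mathbb P$, with $W=W(\mathbb P)$.*

*(i) For every kernel (1), $G^*(\mathbb P)\ge W/8-2$.*

*(ii) Let $k$ be radial, with $\int(s^\beta+s^{-\beta})\,d\rho(s)<\infty$ for some $\beta>0$. Then*
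$$G^*(\mathbb P)\le C\,W\,L(W)^{d+2}.$$
*Consequently, whenever $W\ge2T$,*
$$G(\tilde\mu_{\eta,T},\mathbb P)\ge c\,L(W)^{-d-4}\,G^*(\mathbb P).$$
*The constant $C$ depends only on $d$ and $\rho$, and $c>0$ depends also on $\eta$.*

The moment condition holds for Gaussian, Laplace, Matérn and inverse multiquadric kernels. For these kernels, $W$ determines the size of the Stein effect at every distribution, up to logarithmic factors. In the remaining case $W<2T$, the oracle itself gains only $O(T\log^{d+2}n)$.

The logarithms disappear when the gain is of the same order $n$ as the rescaled risk. If the oracle gains order $n$ along a sequence of distributions, then $W\asymp n$, and Degree-KMSE with fixed $\eta$ and $T=o(n)$ also gains order $n$. In general some logarithmic gap must remain: by part (i) and Theorem 5, not knowing $\mathbb P$ costs a factor of at least order $L(W)^2$ in the worst case.

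## 5 Case studies

**Matérn kernels.** The Matérn kernel of smoothness $\nu$ is radial, with $d\rho(s)\propto s^{2\nu-1}e^{-s^2/2}\,ds$. The case $\nu=1/2$ is the Laplace kernel $e^{-|x-y|}$. For distributions with a well-defined dimension, the integral in Theorem 4 gives the optimal order with no logarithmic loss. In this section $\eta$ is fixed and $T=o(n)$.

**Corollary 7.** *Let $k$ be the Matérn kernel of smoothness $\nu$ on $\mathbb R^d$. The constants below may depend on $\mathbb P$.*

*(i) Suppose that $\mathbb P\ge c_0\mathbb P_0$, where $c_0>0$ and $\mathbb P_0$ is a distribution with $\mathbb P_0(B(x,r))\le C_0r^\alpha$ for all $x$ and $r$. If $\alpha>2\nu$, then $G(\tilde\mu_{\eta,T},\mathbb P)\ge c\,n^{1-2\nu/\alpha}$ for all large $n$.*

*(ii) Suppose that for every $r\le1$ the support of $\mathbb P$ is covered by $C_0r^{-\alpha}$ balls of radius $r$. Then*
$$G^*(\mathbb P)\le C\begin{cases}n^{1-2\nu/\alpha},&\alpha>2\nu,\\ \log^3(en),&\alpha=2\nu,\\ 1,&\alpha<2\nu.\end{cases}$$

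There is thus a transition at intrinsic dimension $2\nu$. Above it, for instance for the uniform distribution on a compact $\alpha$-dimensional submanifold, Degree-KMSE matches the oracle up to a constant without knowing the manifold or its dimension.

Part (i) applies with $\alpha=d$ to every $\mathbb P$ that is not singular with respect to Lebesgue measure. With the Laplace kernel and $d\ge2$, the risk is then reduced by at least $c\,n^{-1-1/d}$, compared with $O(n^{-2})$ for scalar shrinkage.

**High dimension.** Take the Laplace kernel and $\mathbb P=\mathcal N(\theta,I_d/d)$ with $d\ge\log n$. For $s^2\le1/(4\log n)$,
$$\int\mu_s\,d\mathbb P=\Big(1+\frac2{ds^2}\Big)^{-d/2}\le\frac1n,$$
so $D_s\ge(n+1)/2$ by Jensen's inequality. These scales have $\rho$-measure of order $(\log n)^{-1/2}$. For large $n$, Degree-KMSE therefore removes at least a fraction $c/\sqrt{\log n}$ of the risk, with $c$ independent of $d$. The best multiple of $\hat\mu$ removes a fraction $O(1/n)$. This agrees with the observation in [1] that shrinkage helps more as the dimension grows.

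## 6 Conclusion

The empirical kernel mean cannot be dominated over all distributions, but an exponentially small allowance for loss is enough to improve on it by polynomially many observations. Filtering degrees achieves the best guarantee possible in terms of diversity, including its constant. For the usual radial kernels it recovers the value of prior knowledge at every distribution, up to logarithmic factors. We have not determined the smallest possible loss or the best power of the logarithm in Theorem 6. Our upper bounds apply to the eigenvalue filters of [1], but we do not claim that those filters attain them.

# Appendices

## A Proof of Proposition 1

Write $\tilde\mu=\hat\mu-g/n$. We show that $g=0$ by induction on the number $r$ of distinct values in the sample. For $r=1$, take $\mathbb P$ to be a point mass, so that the gain is $-\|g\|^2$.

For $r\ge2$, fix distinct points $z_1,\dots,z_r$ and let $\mathbb P=\sum_jp_j\delta_{z_j}$. By the induction hypothesis, only samples $\mathbf x$ whose counts $N_1,\dots,N_r$ are all positive contribute to (2). Hence
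$$0\le\sum_{\mathbf x}\prod_jp_j^{N_j}\Big[2\Big\langle g(\mathbf x),\sum_j(N_j-np_j)k(z_j,\cdot)\Big\rangle-\|g(\mathbf x)\|^2\Big].$$
Integrate over the simplex against $\prod_jp_j^{-1}\,dp$. Every term is integrable. The inner products integrate to zero, because $p_j$ has mean $N_j/n$ under the Dirichlet$(N_1,\dots,N_r)$ law. It follows that $g(\mathbf x)=0$ for all these samples. ∎

## B Proofs of Proposition 2 and Corollary 3

Since $K_{ij}\ge0$ and $2a_ia_j\le a_i^2+a_j^2$, we have $\sum_{i,j}K_{ij}a_ia_j\le\sum_i\gamma_ia_i^2$. Hence, for all real $b_i$,
$$\Big\|\sum_i\frac{b_i}{\gamma_i}k(x_i,\cdot)\Big\|^2\le\sum_i\frac{b_i^2}{\gamma_i}.\tag{8}$$
After $x_m$ is deleted, the degree of $x_j$ is $\gamma_j^{(m)}=\Gamma_j-K_{jm}\ge\max(1,\Gamma_j-1)$. Since $\sum_{m\ne j}K_{jm}=\Gamma_j-1$,
$$\sum_{m\ne j}\Big(\frac1{\gamma_j^{(m)}}-\frac1{\Gamma_j}\Big)=\sum_{m\ne j}\frac{K_{jm}}{\Gamma_j\gamma_j^{(m)}}\le\frac1{\Gamma_j}.\tag{9}$$

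**Proof of Proposition 2.** By (8), the monotonicity of $h$ and (9),
$$\sum_m\|g_h^{(m)}\|^2\le\sum_jh(\Gamma_j)^2\sum_{m\ne j}\frac1{\gamma_j^{(m)}}\le(n+1)\sum_j\frac{h(\Gamma_j)^2}{\Gamma_j}.$$

For the linear part, let $u(\gamma)=h(\gamma)/\gamma$, which is nonincreasing by concavity. Then
$$\sum_{i\ne m}g_h^{(m)}(x_i)-n\,g_h^{(m)}(x_m)=\sum_{j\ne m}u(\Gamma_j-K_{jm})\big(\Gamma_j-(n+1)K_{jm}\big).$$
Fix $j$ and write $\Gamma=\Gamma_j$ and $y_m=K_{jm}$. It suffices to prove
$$\sum_{m\ne j}u(\Gamma-y_m)\big(\Gamma-(n+1)y_m\big)\ge(n+1-\Gamma)\big(h(\Gamma)-h(\Gamma-1)\big),\tag{10}$$
because $\Gamma\le n+1$ and $h(\Gamma)-h(\Gamma-1)\ge h'(\Gamma)$.

If $\Gamma=1$, all $y_m$ vanish and (10) is an equality. Otherwise put $\delta_m=u(\Gamma-y_m)-u(\Gamma)$, so that $0\le\delta_m\le u(\Gamma-1)-u(\Gamma)$. We have
$$\sum_{m\ne j}\big(\Gamma-(n+1)y_m\big)=n+1-\Gamma,\qquad \Gamma-(n+1)y_m\ge-(n+1-\Gamma)y_m.$$
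The left side of (10) is therefore at least
$$(n+1-\Gamma)\Big[u(\Gamma)-\sum_{m\ne j}\delta_my_m\Big]\ge(n+1-\Gamma)\Big[u(\Gamma)-(\Gamma-1)\big(u(\Gamma-1)-u(\Gamma)\big)\Big],$$
which is the right side of (10). ∎

**Reduction to one scale.** Let $\|\cdot\|_s$ be the RKHS norm of $k_s$, and let $g=\int g_s\,d\rho$. For any points $y_i$ and coefficients $c_i$, two applications of the Cauchy–Schwarz inequality give
$$\Big|\sum_ic_ig(y_i)\Big|^2\le\int\|g_s\|_s^2\,d\rho\cdot\sum_{i,j}c_ic_jk(y_i,y_j).$$
Thus $g\in\mathcal H$ and $\|g\|^2\le\int\|g_s\|_s^2\,d\rho$. The other terms in (2) are linear in $g$. So the gain of (6) is at least $\int G_s\,d\rho$, where $G_s$ is the gain of the correction $g_s$ for the kernel $k_s$.

At a fixed scale, put $S=\sum_{j=0}^n1/\Gamma_j$. Since $\mathbb E[\Gamma_j\mid x_j]=1+n\mu_s(x_j)$, Jensen's inequality gives
$$\mathbb E S\ge D_s(\mathbb P).\tag{11}$$

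**Proof of Corollary 3.** On $[1,n+1]$ we have $h'(\gamma)=\lambda/\gamma$ and $h(\gamma)^2\le\lambda$. The bound in Proposition 2 is then at least $\lambda(S-2)$. Apply (5) and (11), and integrate over $s$. ∎

## C Proof of Theorem 4

We work at one scale, with the notation of Appendix B.

**Step 1: the filter.** On $[0,1)$ we have $2F'=\omega^2+F^2$, and hence $F''=FF'$. Since $\omega/2=\pi/2-\pi\eta/2$,
$$F\le\frac2\eta,\qquad \omega^2+F^2\le\frac{\omega^2}{\sin^2(\pi\eta/2)}\le\frac{\omega^2}{\eta^2},\qquad 0\le F'\le\frac5{\eta^2}.\tag{12}$$

Let $\Lambda\ge2+3/\eta\ge32$ and $z=(2+\log\gamma)/\Lambda$. For $\gamma>1$ and $z<1$,
$$h_\Lambda'(\gamma)=\frac{F'(z)}{\Lambda^2\gamma},\qquad h_\Lambda''(\gamma)=\frac{F'(z)}{\Lambda^2\gamma^2}\Big(\frac{F(z)}\Lambda-1\Big)\le0.$$
For $z\ge1$ the function is constant. At $\gamma=1$, where $z=2/\Lambda$, the ratio of the left slope to the right slope is $\Lambda F(z)/F'(z)=2\sin(\omega z)/(\omega z)\ge1$. Thus $h_\Lambda$ is a degree filter. Moreover, for $\gamma\ge1$ and almost every $\Lambda$,
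$$h_\Lambda(\gamma)\le\frac2{\eta\Lambda}\le1,\qquad |\partial_\Lambda h_\Lambda(\gamma)|=\frac{F(z)+zF'(z)}{\Lambda^2}\le\frac{5.2}{\eta^2\Lambda^2}.\tag{13}$$

**Step 2: a common filter for all deletions.** Fix $x_0,\dots,x_n$, and write $\Lambda=\Lambda(S)$, $\chi=\chi(S)$ and $\bar g_m=\chi\,g^{(m)}_{h_\Lambda}$. Proposition 2 is deterministic, so it applies although $\Lambda$ depends on the points. With $z_j=(2+\log\Gamma_j)/\Lambda$, its right side is at least
$$\frac1{\Lambda^2}\Big[\sum_j\frac{2F'(z_j)-F(z_j)^2}{\Gamma_j}-\frac{10}{\eta^2}\Big].$$

The numerator equals $\omega^2$ when $z_j<1$. By (12), it is at least $\omega^2-\omega^2/\eta^2$ otherwise. If $z_j\ge1$ then $\Gamma_j\ge e^{3/\eta}(n+1)/S$, so these indices contribute at most $e^{-3/\eta}S\le\eta^3S$ to $\sum_j1/\Gamma_j$. Since $J_m(\chi g)\ge\chi J_m(g)$ for $0\le\chi\le1$, we obtain
$$\frac1{n+1}\sum_mJ_m(\bar g_m)\ge\frac\chi{\Lambda^2}\Big[(1-3\eta)\pi^2S-\frac{10}{\eta^2}\Big].\tag{14}$$

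**Step 3: stability of the spread.** When $x_m$ is deleted, the actual correction $g_m$ in (7) uses $S_m=\sum_{j\ne m}1/\gamma_j^{(m)}$ in place of $S$. We have
$$S_m-S=B_m-\frac1{\Gamma_m},\qquad B_m:=\sum_{j\ne m}\frac{K_{jm}}{\Gamma_j\gamma_j^{(m)}}\ge0.$$
By (9), $\sum_mB_m\le S$. Also, $B_m$ is the value at $x_m$ of the function $\sum_{j\ne m}k(x_j,\cdot)/(\Gamma_j\gamma_j^{(m)})$, whose norm is at most $\sqrt{S_m}$ by (8). Hence $-1\le S_m-S\le\sqrt{S_m}$. As $S,S_m\ge1$, it follows that
$$\sum_m|S_m-S|\le2S,\qquad \big|\sqrt{S_m}-\sqrt S\big|\le1.\tag{15}$$

For $D$ between $S$ and $S_m$, (15) gives $\Lambda(D)\ge\Lambda-\log4\ge0.95\Lambda$ and $\chi(D)\le e^\kappa\chi\le1.001\chi$. Differentiate $\chi(D)h_{\Lambda(D)}(\gamma)$ in $D$, and use (13) and $\kappa\le\eta^2/\Lambda$. For every $\gamma\ge1$, its values at $S_m$ and $S$ differ by at most
$$\frac\chi{\Lambda^2}\Big[2.2\,\eta\,\big|\sqrt{S_m}-\sqrt S\big|+\frac6{\eta^2}\Big|\log\frac{S_m}S\Big|\Big].$$
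By (8), $\|g_m-\bar g_m\|$ is at most $\sqrt{S_m}$ times this quantity. We now use (15) together with
$$\sqrt{S_m}\,\big|\sqrt{S_m}-\sqrt S\big|\le|S_m-S|,\qquad \Big|\log\frac{S_m}S\Big|\le\frac{|S_m-S|}{\sqrt{S_mS}}.$$
This gives
$$\sum_m\|g_m-\bar g_m\|\le\frac\chi{\Lambda^2}\Big[4.4\,\eta S+\frac{12\sqrt S}{\eta^2}\Big].\tag{16}$$

**Step 4: conclusion.** By (8) and (13), $g_m$ and $\bar g_m$ have norm at most $\sqrt n$. On that ball, $J_m$ is Lipschitz with constant $2\sqrt2\,n+2\sqrt n\le4(n+1)$, because $\|k(x,\cdot)-k(y,\cdot)\|\le\sqrt2$. From (14) and (16),
$$\frac1{n+1}\sum_mJ_m(g_m)\ge\frac\chi{\Lambda^2}\Big[(1-3\eta)\pi^2S-17.6\,\eta S-\frac{58\sqrt S}{\eta^2}\Big]\ge(1-5\eta)\pi^2\,\frac{\chi(S)\,(S-T_0)}{\Lambda(S)^2},$$
where $T_0=90\eta^{-5}$. The last step uses $58\eta^{-2}\sqrt S\le2\eta S+421\eta^{-5}$, $19.6\le2\pi^2$ and $90(1-5\eta)\pi^2\ge421$.

Let $\Phi(D)=(D-T)_+/\Lambda(D)^2$. If $S\ge T_0$, the last fraction is at least $\Phi(S)$, since $\chi(S)=1$ for $S\ge T$. If $S<T_0$, then $\log S\le3/\eta\le\Lambda(S)$, so $\Lambda(S)\ge\Lambda(1)/2$. In that case also $\chi(S)\le e^{-\kappa\sqrt T/2}$, because $T_0\le T/4$. In both cases the fraction is at least
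$$\Phi(S)-\frac{360}{\eta^5\Lambda(1)^2}\,e^{-\kappa\sqrt T/2}.$$

For $D>T$, the derivative $\Phi'(D)=\Lambda(D)^{-2}+2(1-T/D)\Lambda(D)^{-3}$ is positive and increasing. Thus $\Phi$ is convex and nondecreasing on $[1,n+1]$, and (11) gives $\mathbb E\Phi(S)\ge\Phi(D_s)$. Applying (5) and integrating over $s$ proves the main inequality. Convexity also gives $\int\Phi(D_s)\,d\rho\ge\Phi(W)$.

Finally, the subtracted term is at most $0.36\,T/\Lambda(1)^2$. If $W\ge2T$, the gain is therefore at least $4.9\,(W-1.36T)/\Lambda(W)^2\ge W/\Lambda(W)^2$. ∎

## D An upper bound on the gain of any estimator

We use the integration by parts behind the van Trees inequality [22], in a form that bounds the gain directly.

**Lemma 8.** *Let $\psi:\mathcal X\to\mathbb R^N$ be bounded and measurable, and let $d\mathbb Q_\theta\propto e^{\theta\cdot\psi}\,d\mathbb P$. Let $b_1,\dots,b_N\in\mathcal H$, and put $r(x)=k(x,\cdot)-\sum_j\psi_j(x)b_j$. Let $\varphi$ be Lipschitz on $\mathbb R^N$, with compact support $\Theta$ and $\int\varphi^2=1$. Then every estimator satisfies*
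$$\inf_{\theta\in\Theta}G(\tilde\mu,\mathbb Q_\theta)\le\left[\Big(4\int\Big\|\sum_j\partial_j\varphi\,b_j\Big\|^2d\theta\Big)^{1/2}+\Big(n\sup_{\theta\in\Theta}\int\|r\|^2\,d\mathbb Q_\theta\Big)^{1/2}\right]^2.$$

*Proof.* Draw $\theta$ from the density $\varphi^2$, and then the sample $\mathbf x$ from $\mathbb Q_\theta$. Let $Z=n(\hat\mu-\mu_{\mathbb Q_\theta})$. The average gain is
$$\mathbb E\big[2\langle g,Z\rangle-\|g\|^2\big]\le\mathbb E\big\|\mathbb E[Z\mid\mathbf x]\big\|^2.$$
The derivative of the log-likelihood in $\theta_j$ is $U_j=\sum_i\big(\psi_j(x_i)-\int\psi_j\,d\mathbb Q_\theta\big)$, and
$$Z=\sum_jU_jb_j+\sum_i\Big(r(x_i)-\int r\,d\mathbb Q_\theta\Big).$$
Integration by parts in $\theta_j$ gives $\mathbb E[U_j\mid\mathbf x]=-2\,\mathbb E[\partial_j\varphi/\varphi\mid\mathbf x]$. Given $\theta$, the terms of the second sum are independent and centered. The triangle inequality in $L^2$ and the conditional Jensen inequality finish the proof. ∎

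## E Proof of Theorem 5

**Achievability.** Fix $\eta$ and take $T=10^3\eta^{-5}$. By Theorem 4 and the monotonicity of $\Phi$, the gain is at least $(1-5\eta)\pi^2(w-2T)/\Lambda(w)^2$ whenever $W(\mathbb P)\ge w\ge2T$. Since $\Lambda(w)\sim\log(n/w)$, the claim follows on letting $\eta\to0$ afterwards.

**Converse.** Fix $0<\varepsilon<1/10$. All limits below are for fixed $\varepsilon$. Put
$$N=\Big\lceil\frac w{(1-8\varepsilon)\varepsilon}\Big\rceil,\qquad \ell=\log\frac nN\sim\log\frac nw.$$
Choose $z_1,\dots,z_N$ with $k(z_i,z_j)\le n^{-2}$ for $i\ne j$. We apply Lemma 8 with $\mathbb P$ uniform on these points, $\psi_j=\mathbf 1_{\{z_j\}}$ and $b_j=k(z_j,\cdot)$. Then $r=0$ almost surely, and $\|\sum_jc_jb_j\|^2\le(1+1/n)|c|^2$.

*The prior.* Let $\varphi_0$ be the $L^2$-normalized multiple of the function that equals $\cos(\pi t/2)$ on $[0,1]$, equals $\cos(\pi\varepsilon t/2)$ on $[-1/\varepsilon,0]$, and vanishes elsewhere. Before normalization its squared norm is $(1+\varepsilon)/(2\varepsilon)$. Direct integration gives
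$$4\int(\varphi_0')^2=\pi^2\varepsilon,\qquad \int_{2\varepsilon}^1\varphi_0^2\ge\frac{(1-4\varepsilon)\varepsilon}{1+\varepsilon}\ge(1-5\varepsilon)\varepsilon.$$

Let $\zeta$ rise linearly from $0$ to $1$ on $[\varepsilon,2\varepsilon]$, and let $\sigma$ do so on $[1-7\varepsilon,1-6\varepsilon]$. Extend both by constants. For $t\in\mathbb R^N$ define
$$A(t)=\frac1{N\varepsilon}\sum_j\zeta(t_j),\qquad \varphi_1(t)=\sigma(A(t))\prod_j\varphi_0(t_j).$$
Under the density $\prod_j\varphi_0(t_j)^2$, the variable $A$ has mean at least $1-5\varepsilon$ and variance at most $1/(N\varepsilon^2)$. Hence $\int\varphi_1^2\to1$. Moreover $|\nabla(\sigma\circ A)|\le\varepsilon^{-3}N^{-1/2}$, so
$$2\|\nabla\varphi_1\|_{L^2}\le\pi\sqrt{N\varepsilon}+2\varepsilon^{-3}N^{-1/2}.$$
Take $\varphi(\theta)\propto\varphi_1(\theta/\ell)$. Lemma 8 yields
$$\inf_{\theta\in\Theta}G(\tilde\mu,\mathbb Q_\theta)\le(1+o(1))\,\frac{\pi^2N\varepsilon}{\ell^2}=\frac{\pi^2+o(1)}{1-8\varepsilon}\cdot\frac w{\log^2(n/w)}.$$

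*Membership in the class.* Let $\theta=\ell t\in\Theta$ and $q_j=\mathbb Q_\theta\{z_j\}$. Since $\sum_ie^{\ell t_i}\le Ne^\ell=n$, we have $nq_j\ge e^{\ell t_j}$. Since $A(t)\ge1-7\varepsilon$, at least $(1-7\varepsilon)N\varepsilon$ indices satisfy $t_j>\varepsilon$, and for them $nq_j\ge e^{\varepsilon\ell}\to\infty$. Finally, $\mu_{\mathbb Q_\theta}(z_j)\le q_j+n^{-2}$. By (4),
$$W(\mathbb Q_\theta)\ge\sum_j\frac{nq_j}{2+nq_j}\ge(1-o(1))\,\frac{1-7\varepsilon}{1-8\varepsilon}\,w,$$
which eventually exceeds $w$, uniformly on $\Theta$. Letting $\varepsilon\to0$ completes the proof. None of the estimates depends on $\mathcal X$ or $k$. ∎

## F Proof of Theorem 6

**(i)** By Appendix B it suffices to treat one scale. Let $a(x)=1/(1+n\mu_{\mathbb P}(x))$ and $f=\sum_ia(x_i)k(x_i,\cdot)$. Draw the sample from $\mathbb Q$ with $\mathbb P/2\le\mathbb Q\le2\mathbb P$, so that $\mu_{\mathbb Q}\le2\mu_{\mathbb P}$ pointwise. Put $V=n\int a\,d\mathbb Q$, which is at least $D_s(\mathbb P)/4$. Then
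$$\mathbb E\Big[\sum_if(x_i)-n\int f\,d\mathbb Q\Big]=n\int a\,(1-\mu_{\mathbb Q})\,d\mathbb Q\ge V-2.$$
By (8),
$$\mathbb E\|f\|^2\le n\int a^2(1+n\mu_{\mathbb Q})\,d\mathbb Q\le2V.$$
The correction $g=f/2$ therefore gains at least $V/2-2\ge D_s(\mathbb P)/8-2$.

**(ii)** For $l\in\mathbb Z$, let $I_l=[2^l,2^{l+1})$ and $\rho_l=\rho(I_l)$. Let
$$M_l=\sum_c\min\{1,n\mathbb P(c)\}\le n,$$
where $c$ runs over the dyadic cubes of side $2^l$. Constants $C_d$ depend only on $d$.

*Step 1.* We first prove that
$$G^*(\mathbb P)\le C_dR^3,\qquad R:=\sum_l(\rho_lM_l)^{1/3}.\tag{17}$$

Suppose that $\sum_j|\psi_j(x)|\le1$ for all $x$, and let $a=\frac12\log2$. Then $\mathbb P/2\le\mathbb Q_\theta\le2\mathbb P$ for $\theta\in[-a,a]^N$. On this cube take $\varphi\propto\prod_j\cos(\pi\theta_j/2a)$, for which $4\int\partial_i\varphi\,\partial_j\varphi=\delta_{ij}\pi^2/a^2$. Lemma 8 gives
$$G^*(\mathbb P)\le\frac{2\pi^2}{a^2}\sum_j\|b_j\|^2+4n\int\|r\|^2\,d\mathbb P.\tag{18}$$
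This extends by truncation to countable families with $\sum_j\|b_j\|^2<\infty$, since $\|\sum_{j>N}\psi_j(x)b_j\|\le\sup_{j>N}\|b_j\|\to0$. We may also choose the $b_j$ in a Hilbert space containing $\mathcal H$, since projecting onto $\mathcal H$ does not increase the right side.

Embed $\mathcal H$ isometrically in $L^2(\rho\otimes\mathcal N(0,I_d);\mathbb C)$, viewed as a real Hilbert space, by sending $k(x,\cdot)$ to $(s,\xi)\mapsto e^{i\xi\cdot x/s}$. Let $c$ be a cube of side $2^l$ with center $z_c$. For $x\in c$, put $v=2^{-l}(x-z_c)\in[-\frac12,\frac12]^d$. Expanding over multi-indices $\mathbf m$ gives
$$\mathbf 1_{I_l}(s)\,e^{i\xi\cdot x/s}=\sum_{\mathbf m}v^{\mathbf m}f_{l,c,\mathbf m},\qquad f_{l,c,\mathbf m}=\mathbf 1_{I_l}(s)\,e^{i\xi\cdot z_c/s}\,\frac{(i2^l\xi/s)^{\mathbf m}}{\mathbf m!}.$$
Since $\mathbb E\xi^{2\mathbf m}\le2^{|\mathbf m|}\mathbf m!$, we have $\sum_{\mathbf m}\|f_{l,c,\mathbf m}\|^2\le e^{2d}\rho_l$. Also $\sum_{\mathbf m}|v^{\mathbf m}|\le2^d$.

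Call $c$ *heavy* if $n\mathbb P(c)\ge1$. There are at most $M_l$ heavy cubes at level $l$. Put $t_l=(\rho_lM_l)^{1/3}/R$. For levels with $\rho_l>0$ and heavy cubes $c$, take
$$\psi_{l,c,\mathbf m}(x)=2^{-d}t_l\,\mathbf 1_c(x)\,v^{\mathbf m},\qquad b_{l,c,\mathbf m}=2^dt_l^{-1}f_{l,c,\mathbf m}.$$
Then $\sum|\psi_{l,c,\mathbf m}(x)|\le\sum_lt_l=1$, and
$$\sum\|b_{l,c,\mathbf m}\|^2\le(4e^2)^d\sum_l\frac{\rho_lM_l}{t_l^2}=(4e^2)^dR^3.$$
The squared remainder $\|r(x)\|^2$ is the sum of $\rho_l$ over the levels at which the cube containing $x$ is not heavy. Hence $n\int\|r\|^2\,d\mathbb P\le\sum_l\rho_lM_l\le R^3$. Now (18) gives (17).

*Step 2.* We next show that, for $s\in I_l$ and every $Y\ge1$,
$$M_l\le C_d\Big[D_s\,(1+\log Y)^d+\frac n{\sqrt Y}\Big].\tag{19}$$

Index the cubes of level $l$ by $c\in\mathbb Z^d$, and put $y_c=n\mathbb P(c)$. Call $c$ a *peak* if $y_c\ge y_{c'}e^{-|c-c'|}$ for all $c'$. For any $c$, let $c^*$ maximize $y_{c'}e^{-|c-c'|}$ over $c'$. Then $y_c\le y_{c^*}e^{-|c-c^*|}$, and $c^*$ is a peak by the triangle inequality. Therefore
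$$M_l\le\sum_{c^*\text{ peak}}\ \sum_c\min\{1,y_{c^*}e^{-|c-c^*|}\}\le C_d\sum_{c\text{ peak}}\min\{1,y_c\}\,(1+\log_+y_c)^d.$$

If $x$ lies in a peak $c$, then
$$n\mu_s(x)\le\sum_{c'}y_{c'}\exp\big(-(|c-c'|-\sqrt d)_+^2/8\big)\le C_dy_c.$$
By (3), this implies $\sum_{c\text{ peak}}\min\{1,y_c\}\le C_dD_s$, which bounds the contribution of the peaks with $y_c\le Y$. For the other peaks, $(1+\log y_c)^d\le C_d\sqrt{y_c}\le C_dy_c/\sqrt Y$, and $\sum_cy_c=n$. This proves (19).

*Step 3.* Take $Y=((n+1)/W)^2$ in (19) and integrate against $\rho$. This gives $\sum_l\rho_lM_l\le C_dWL(W)^d$.

The moment condition implies $\rho_l\le C2^{-\beta|l|}$. Let $l_0=\lceil\beta^{-1}\log_2((n+1)/W)\rceil$. Apply Hölder's inequality to the levels with $|l|\le l_0$, and use $M_l\le n$ for the others:
$$R\le(2l_0+1)^{2/3}\Big(\sum_l\rho_lM_l\Big)^{1/3}+C\big(n2^{-\beta l_0}\big)^{1/3}\le C\big(WL(W)^{d+2}\big)^{1/3}.$$
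With (17), this proves the bound on $G^*$. The last assertion follows from Theorem 4 and $\Lambda(W)\le(2+3/\eta)L(W)$. ∎

## G Proof of Corollary 7

**(i)** For every $y$,
$$\int k_s(x,y)\,d\mathbb P_0(x)=\int_0^\infty\mathbb P_0\big(B(y,s\sqrt{2t})\big)\,e^{-t}\,dt\le Cs^\alpha.$$
Integrating over $y\sim\mathbb P$ gives $\int\mu_s\,d\mathbb P_0\le Cs^\alpha$. By Jensen's inequality,
$$D_s(\mathbb P)\ge c_0\int\frac{n+1}{1+n\mu_s}\,d\mathbb P_0\ge\frac{c_0(n+1)}{1+Cns^\alpha}.$$
For $s\le n^{-1/\alpha}$ we therefore have $D_s\ge cn$ and $\Lambda(D_s)\le C$. These scales have $\rho$-measure at least $cn^{-2\nu/\alpha}$. Since $T=o(n)$ and the subtracted term in Theorem 4 is bounded, the claim follows.

**(ii)** For $l\le0$ we have $\rho_l\le C2^{2\nu l}$ and $M_l\le C\min\{n,2^{-\alpha l}\}$. For $l>0$, $M_l$ is bounded and $\sum_{l>0}\rho_l^{1/3}<\infty$. Hence
$$R\le C+C\sum_{j\ge0}\big(2^{-2\nu j}\min\{n,2^{\alpha j}\}\big)^{1/3}.$$
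If $\alpha>2\nu$, the terms decay geometrically on both sides of $2^j=n^{1/\alpha}$, and the sum is $O(n^{(1-2\nu/\alpha)/3})$. It is $O(\log(en))$ if $\alpha=2\nu$, and bounded if $\alpha<2\nu$. The result follows from (17). ∎
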